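\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\title{\bf A short proof of the Kac-Rice formula for\\
non-stationary piecewise smooth processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that a particle follows a vector field, apart from random jumps at random times. How often, on average, does it pass continuously through a given closed hypersurface? Aza\"is and Genadot answered this question with a Kac-Rice formula that requires neither stationarity nor the Markov property. In this note, we derive their formula, in all dimensions at once, from the classical divergence theorem and one integration by parts in time. The delicate step, an exchange of limit and expectation, comes down to the fact that a smoothed indicator function lies between $0$ and $1$. A short complement removes the non-tangency hypothesis.
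\end{abstract}

\section{Introduction}

The workload of a queue, the stress on a seismic fault and the level of a contaminant in an organism all evolve smoothly most of the time and change abruptly now and then. For such a trajectory $X$, one often wants to know how many times the smooth motion carries it across a critical level or hypersurface. Kac-Rice formulae express the mean of this number through the velocity and the marginal densities of $X$. Our aim is to prove one of these formulae with as little machinery as possible.

\smallskip

\noindent
We work with the piecewise smooth processes (PSP's) of Borovkov and Last \cite{BL12}, a non-Markovian counterpart of piecewise deterministic Markov processes \cite{Da93}. The crossing formula was obtained in \cite{BL08} for stationary real-valued Markov processes, in \cite{BL12} for stationary multivariate PSP's, and in \cite{DM15} in dimension one without stationarity. Aza\"is and Genadot \cite[Theorem 2.10]{AG17} treated the multivariate non-stationary case. They showed that the mean number of continuous crossings, up to time $H$, of the boundary $S$ of a domain $\mathcal D$ is
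\begin{equation}\label{eq:main}
C_S(H)=\int_S|(r(x),\nu(x))|\int_0^H p_{X(t)}(x)\,\dd t\,\sigma_{d-1}(\dd x).
\end{equation}
Here $r$ is the vector field driving $X$, $p_{X(t)}$ is the density of $X(t)$, and $\nu$ and $\sigma_{d-1}$ are the outward unit normal and the surface measure of $S$. Related formulae for processes without jumps can be found in \cite{Be68,AAL23}.

\smallskip

\noindent
We know of two arguments for multivariate PSP's. The one in \cite{AG17} applies Kac's counting formula \cite{Kac43} to $\rho(X)$, where $\rho$ is a defining function of $\mathcal D$. It then exchanges limit and expectation as in dimension one, where the time spent near the level is controlled through the number of jumps and a lower bound on the speed. Finally, it identifies a limit of integrals over the shells $\{|\rho|<\delta\}$ as a surface integral. The argument in \cite{BL12} assumes stationarity but allows surfaces that are not closed. It transports small pieces of $S$ along the flow, proves the formula for almost every transported piece by a change of variables, and returns to $S$ by a continuity argument involving the Palm measure of the jumps.

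\smallskip

\noindent
Our starting point is that crossings can be counted without examining how long the path stays near $S$. If $r$ points outwards everywhere on $S$, an arc of trajectory running from $X(a)$ to $X(b)$ crosses $S$ exactly $\one_{\mathcal D}(X(a))-\one_{\mathcal D}(X(b))$ times. When $\one_{\mathcal D}$ is smoothed, this difference becomes a time integral, whose mean is computed by the divergence theorem. Yet it remains bounded by $1$, so the passage to the limit is immediate. In general, the direction of crossing is the restriction to $S$ of a smooth function, and one integration by parts gives the same conclusion. The resulting proof needs no counting formula, no sojourn time estimate, no prior bound on the number of crossings, and no coarea formula or Jacobian. Beyond elementary calculus and integration theory, it quotes only the divergence theorem for smooth functions.

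\smallskip

\noindent
The ingredients have a history. The closest precedent is \cite[Section 3]{BL08}, where, for a stationary Markov process on the line, continuous crossings are balanced against jumps over the level and then computed from the equation of the invariant law. This balance belongs to the level crossing and rate conservation methods of queueing theory \cite{Mi94}. Smoothing an indicator function is a standard way of proving Gauss-Green formulae for rough vector fields, see \cite{CTZ09}, and approximating a count by a time integral is Kac's idea \cite{Kac43}. Our contribution is to replace the absolute value in Kac's integral by a smooth sign, which makes the balance argument available in any dimension, without stationarity or a generator.

\smallskip

\noindent
Subsection \ref{ss:def} sets out the framework. Formula \eqref{eq:main} is stated in Subsection \ref{ss:main}, and two extensions in Subsection \ref{ss:ext}. Appendix \ref{app} collects the proofs. That of \eqref{eq:main} is entirely contained in Appendix \ref{app:main}.

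\section{Crossing formulae for piecewise smooth processes}
\label{s:kr}

\subsection{Definitions and assumptions}
\label{ss:def}

The setting is that of \cite[Subsection 2.1]{AG17}. We fix a horizon $H>0$ and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $\R^d$.

\subsubsection{The process}

Let $\mathcal X\subset\R^d$ be an open domain, and let $r:\mathcal X\to\R^d$ be a $\mathcal C^1$ vector field whose flow $\phi$ is defined at all times. Consider random times $0=T_0<T_1\leq T_2\leq\cdots$ tending to infinity and random marks $M_n\in\mathcal X$, with any dependence between them. The associated PSP is
$$
X(t)=\phi(M_n,t-T_n),\qquad T_n\leq t<T_{n+1}.
$$

\begin{assumption}\label{as:jumps}
The random variable $N=\#\{n\geq1:T_n\leq H\}$ is integrable.
\end{assumption}

\begin{assumption}\label{as:density}
Each $X(t)$ has a Lebesgue density, denoted by $p_{X(t)}$.
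\end{assumption}

\noindent
Put $q(z)=\int_0^Hp_{X(t)}(z)\,\dd t$. By Fubini's theorem, every bounded Borel function $\psi$ satisfies
\begin{equation}\label{eq:occ}
\EE\int_0^H\psi(X(t))\,\dd t=\int_{\R^d}\psi(z)\,q(z)\,\dd z .
\end{equation}

\subsubsection{The hypersurface}

For $d\geq2$, let $S\subset\mathcal X$ be a compact $\mathcal C^1$ hypersurface bounding a bounded domain $\mathcal D$. We describe it by a $\mathcal C^1$ function $\rho:\R^d\to\R$ such that $\mathcal D=\{\rho<0\}$, $S=\{\rho=0\}$ and $\nabla\rho\neq0$ on $S$. The outward unit normal is $\nu=\nabla\rho/\|\nabla\rho\|$. The divergence theorem \cite[Appendix C.2]{Ev10} states that, for every smooth compactly supported $u:\R^d\to\R$,
\begin{equation}\label{eq:div}
\int_{\mathcal D}\nabla u(x)\,\dd x=\int_Su(x)\,\nu(x)\,\sigma_{d-1}(\dd x).
\end{equation}
For $d=1$, we take $S=\{x_0\}$, $\mathcal D=(-\infty,x_0)$, $\rho(z)=z-x_0$ and $\sigma_0$ the counting measure, so that \eqref{eq:div} is the fundamental theorem of calculus.

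\smallskip

\noindent
We also fix a smooth probability density $\K$ supported in the unit ball, and set $\K_\e(z)=\e^{-d}\,\K(z/\e)$.

\subsubsection{How the process meets the hypersurface}

\begin{definition}
A time $s>0$ is a continuous crossing of $S$ if $X(s^-)=X(s)\in S$ and $X(t)\notin S$ for all $t\neq s$ close enough to $s$. We write $c_S(H)$ for the number of such times in $[0,H]$, and $C_S(H)=\EE[c_S(H)]$.
\end{definition}

\begin{assumption}\label{as:tangent}
The normal velocity $(r,\nu)$ vanishes nowhere on $S$.
\end{assumption}

\begin{assumption}\label{as:surface}
With probability one, at every discontinuity $t$ of $X$, both $X(t^-)$ and $X(t)$ lie outside $S$. Moreover, $S$ has an open neighborhood $\mathcal V_S\subset\mathcal X$ such that $p_{X(t)}(x)$ is jointly continuous in $(x,t)\in\mathcal V_S\times[0,H]$.
\end{assumption}

\noindent
In particular, $q$ is continuous on $\mathcal V_S$. This is the only regularity of the densities that we shall use.

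\begin{remark}
In \cite{AG17}, the number of crossings of $S$ by a flow line during $[0,H]$ is also assumed to be bounded uniformly in the starting point. This condition plays no role below.
\end{remark}

\subsection{Average number of continuous crossings}
\label{ss:main}

The following statement contains \cite[Theorem 2.10]{AG17} for $d\geq2$, and the Dalmao-Mordecki formula in the form \cite[Corollary 2.7]{AG17} for $d=1$.

\begin{theorem}[Kac-Rice formula]\label{th:main}
Let $d\geq1$. Under Assumptions \ref{as:jumps}--\ref{as:surface}, $c_S(H)$ is integrable and
$$
C_S(H)=\int_S|(r(x),\nu(x))|\int_0^H p_{X(t)}(x)\,\dd t\,\sigma_{d-1}(\dd x).
$$
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

\begin{remark}
Assumption \ref{as:jumps} is used only to exchange a limit and an expectation, but it cannot be dropped. Take $d=1$, $r\equiv1$, $S=\{0\}$ and $X(0)$ uniform on $[-1,1)$. Split $[-1,1)\setminus\{0\}$ into the intervals $[2^{-k-1},2^{-k})$ and $[-2^{-k},-2^{-k-1})$, $k\geq0$, and let $X$ jump to the left end of its interval whenever it reaches the right end. Every $X(t)$ is uniform and the other assumptions hold. However, $C_S(H)=0$, whereas the right-hand side of \eqref{eq:main} is $H/2$.
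\end{remark}

\noindent
In dimension one, the number of crossings equals the speed times the local time \cite[Theorem 2.6]{AG17}, while only an inequality is given there for $d\geq2$. Our proof yields an identity in every dimension, in terms of the smoothed local times $l^\e_x(H)=\int_0^H\K_\e(x-X(t))\,\dd t$.

\begin{corollary}[Crossings and local time]\label{cor:lt}
Under the same assumptions, almost surely and in $L^1$,
$$
c_S(H)=\lim_{\e\to0}\int_S|(r(x),\nu(x))|\,l^\e_x(H)\,\sigma_{d-1}(\dd x).
$$
\end{corollary}
\begin{proof}See Appendix \ref{app:lt}.\end{proof}

\subsection{Tangent vector fields and processes with a mode}
\label{ss:ext}

Assumption \ref{as:tangent} is restrictive when $d\geq2$. For instance, it excludes every constant field $r$: if $w$ is a unit vector orthogonal to $r$, then $\nu=w$ at a point of $S$ maximizing $(w,\cdot)$. The assumption turns out to be unnecessary.

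\begin{theorem}[Kac-Rice formula with tangencies]\label{th:tangent}
Formula \eqref{eq:main} holds under Assumptions \ref{as:jumps}, \ref{as:density} and \ref{as:surface} alone.
\end{theorem}
\begin{proof}See Appendix \ref{app:tangent}.\end{proof}

\noindent
In the Euclidean-mode setting of \cite{AG17}, the process has a second component $Y$, with values in a finite set $\mathcal Y$ and constant on each $[T_n,T_{n+1})$. While $Y=y$, the component $X$ follows a vector field $r_y$ of the kind considered above. The densities are now defined by $\PP(X(t)\in\dd x,\,Y(t)=y)=p_{(X(t),Y(t))}(x,y)\,\dd x$. Assumption \ref{as:surface} is understood for the discontinuities of the pair $(X,Y)$ and for each of these densities.

\begin{corollary}[Euclidean-mode setting]\label{cor:mode}
Under Assumptions \ref{as:jumps}, \ref{as:density} and \ref{as:surface}, read in this way,
$$
C_S(H)=\sum_{y\in\mathcal Y}\int_S|(r_y(x),\nu(x))|\int_0^Hp_{(X(t),Y(t))}(x,y)\,\dd t\,\sigma_{d-1}(\dd x).
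$$
\end{corollary}
\begin{proof}See Appendix \ref{app:mode}.\end{proof}

\appendix

\section{Proofs of Section \ref{s:kr}}
\label{app}

\subsection{Proof of Theorem \ref{th:main}}
\label{app:main}

By Assumption \ref{as:tangent}, the open set $U=\{z\in\mathcal V_S:(r(z),\nabla\rho(z))\neq0\}$ contains $S$. Choose a smooth function $\chi$, compactly supported in $U$ and equal to $1$ on $S$, and define
$$
g=\chi\,\operatorname{sign}(r,\nabla\rho),\qquad
f_\e(z)=\int_{\mathcal D}\K_\e(x-z)\,\dd x,\qquad
c_\e=-\int_0^Hg(X(t))\,(r,\nabla f_\e)(X(t))\,\dd t .
$$
The function $g$, extended by $0$ outside $U$, is smooth because the sign is locally constant on $U$. The function $f_\e$ is smooth, takes values in $[0,1]$, and tends to $\one_{\mathcal D}$ outside $S$ as $\e\to0$. We compute the limit of $\EE[c_\e]$ in two ways.

\paragraph{In space} By \eqref{eq:div}, $\nabla f_\e(z)=-\int_S\K_\e(x-z)\,\nu(x)\,\sigma_{d-1}(\dd x)$. Hence
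\begin{equation}\label{eq:ce}
c_\e=\int_S\int_0^H\K_\e(x-X(t))\,g(X(t))\,\big(r(X(t)),\nu(x)\big)\,\dd t\,\sigma_{d-1}(\dd x),
\end{equation}
where the integrand is bounded for fixed $\e$. The vector field $V=g\,q\,r$ is continuous and compactly supported, so $\K_\e*V\to V$ uniformly. Fubini's theorem and \eqref{eq:occ} give
\begin{equation}\label{eq:space}
\EE[c_\e]=\int_S(\K_\e*V,\nu)\,\dd\sigma_{d-1}
\;\xrightarrow[\e\to0]{}\;\int_S(V,\nu)\,\dd\sigma_{d-1}
=\int_S|(r,\nu)|\,q\,\dd\sigma_{d-1}.
\end{equation}

\paragraph{In time} The discontinuities of $X$ cut $[0,H]$ into at most $N+1$ intervals $[a,b]$. On each of them, with $X(b)$ read as $X(b^-)$, the path is a $\mathcal C^1$ arc satisfying $X'=r(X)$. Almost surely, no arc has an endpoint on $S$. At the discontinuities this is Assumption \ref{as:surface}, and at times $0$ and $H$ it follows from Assumption \ref{as:density}, since $S$ is Lebesgue-null.

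\smallskip

\noindent
Fix an arc and put $G=g\circ X$, $F=\one_{\mathcal D}\circ X$ and $F_\e=f_\e\circ X$. Whenever $X(s)\in S$, the derivative of $\rho\circ X$ at $s$ is nonzero and has sign $G(s)$. Such times are therefore isolated, finite in number by compactness, and they are exactly the continuous crossings of the arc. At each of them $F$ jumps by $-G(s)$, so $GF$ jumps by $-G(s)^2=-1$. Elsewhere, $(GF)'=G'F$. Thus
\begin{equation}\label{eq:count}
\#\{\text{continuous crossings in }[a,b]\}=\int_a^bG'F\,\dd t-\big[GF\big]_a^b .
\end{equation}
On the other hand, integrating by parts, the contribution of the arc to $c_\e$ is
\begin{equation}\label{eq:ibp}
-\int_a^bG\,F_\e'\,\dd t=\int_a^bG'F_\e\,\dd t-\big[GF_\e\big]_a^b .
\end{equation}
Since $0\leq F_\e\leq1$, this is at most $A=H\|(r,\nabla g)\|_\infty+2\|g\|_\infty$ in absolute value. Since moreover $F_\e\to F$ except at the crossing times, and in particular at $a$ and $b$, it converges to \eqref{eq:count}. Summing over the arcs, we obtain, almost surely,
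\begin{equation}\label{eq:time}
|c_\e|\leq A\,(N+1)\qquad\text{and}\qquad c_\e\xrightarrow[\e\to0]{}c_S(H).
\end{equation}
The constant $A$ is deterministic and $N$ is integrable, so $\EE[c_\e]\to C_S(H)<\infty$ by dominated convergence. Comparison with \eqref{eq:space} proves the theorem.\qed

\subsection{Proof of Corollary \ref{cor:lt}}
\label{app:lt}

The field $gr$ is uniformly continuous, and $(gr,\nu)=|(r,\nu)|$ has a positive minimum on $S$. Hence there are deterministic numbers $\theta_\e\to0$ such that
$$
\Big|\,g(z)\,(r(z),\nu(x))-|(r(x),\nu(x))|\,\Big|\leq\theta_\e\,|(r(x),\nu(x))|
\qquad\text{for }x\in S,\ \|z-x\|\leq\e .
$$
Let $I_\e$ be the surface integral in the statement. By \eqref{eq:ce}, $(1-\theta_\e)I_\e\leq c_\e\leq(1+\theta_\e)I_\e$. Both convergences now follow from \eqref{eq:time}.\qed

\subsection{Proof of Theorem \ref{th:tangent}}
\label{app:tangent}

We keep the notation of Appendix \ref{app:main}. The set $U$ need no longer contain $S$, and we let $\chi\geq0$ be any smooth function with compact support in $U$. On each arc, the times $s$ such that $X(s)\in S\cap\operatorname{supp}\chi$ are again isolated and finite in number, and $GF$ jumps by $-\chi(X(s))$ at each of them. Near any other time, either $X$ stays off $S$ or $G$ vanishes identically, so that $(GF)'=G'F$ and $G'F_\e\to G'F$ there. The two computations of the limit of $\EE[c_\e]$ are otherwise unchanged, and give
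$$
\EE\sum_{s\in[0,H]\,:\,X(s)\in S}\chi(X(s))=\int_S\chi\,|(r,\nu)|\,q\,\dd\sigma_{d-1}.
$$
Let $\chi$ increase to $\one_U$ along a sequence. As $(r,\nu)=0$ on $S\setminus U$, monotone convergence shows that the mean number of visits to $S\cap U$ is the right-hand side of \eqref{eq:main}. These visits are continuous crossings. It remains to show that, almost surely, $X$ does not visit $S\setminus U$ during $[0,H]$.

\smallskip

\noindent
This is a form of Bulinskaya's lemma, for which we borrow the occupation time argument of \cite[Proposition 2.1]{AAL23}. Set
$$
L_\e=\frac1\e\int_0^H\one_{\{\operatorname{dist}(X(t),S)\leq\e\}}\,\dd t .
$$
A compact $\mathcal C^1$ hypersurface can be covered by $O(\e^{1-d})$ balls of radius $\e$, so its $\e$-neighborhood has volume $O(\e)$. As $q$ is bounded near $S$, \eqref{eq:occ} gives $\EE[L_\e]=O(1)$. By Fatou's lemma, $\liminf_{m\to\infty}L_{1/m}<\infty$ almost surely.

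\smallskip

\noindent
Now suppose that $X(s)\in S\setminus U$. Then $s$ is interior to an arc and $X'(s)$ is tangent to $S$. Some $\mathcal C^1$ curve in $S$ therefore has the same position and velocity as $X$ at time $s$, whence $\operatorname{dist}(X(t),S)=o(|t-s|)$. For any $R>0$ and all small $\e$, this distance is at most $\e$ on $[s-R\e,s+R\e]$, so $L_\e\geq2R$. Thus $L_\e\to\infty$, which has probability zero.\qed

\subsection{Proof of Corollary \ref{cor:mode}}
\label{app:mode}

Cut $[0,H]$ at the discontinuities of $(X,Y)$. There are still at most $N+1$ arcs, and almost surely none has an endpoint on $S$. Fix $y\in\mathcal Y$ and apply the arguments of Appendices \ref{app:main} and \ref{app:tangent} to the arcs of mode $y$ only. This inserts the factor $\one_{\{Y(t)=y\}}$ in the time integrals, including \eqref{eq:occ}, and replaces $r$ by $r_y$ and $q$ by $\int_0^Hp_{(X(t),Y(t))}(\cdot,y)\,\dd t$. The mean number of continuous crossings made in mode $y$ is therefore the term of index $y$ in the statement. Summing over $y$ completes the proof.\qed

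\end{document}
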